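# Dimension-free complexity of Branch-and-Cut for nonlinear chance-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Branch-and-Cut with projection cuts for chance-constrained problems with finitely many closed convex scenario sets and a recovery mode. The termination theorem of Lodi, Malaguti, Nannicini and Thomopulos gives no rate, and assumes separated scenario sets with a common recession cone. For a modified algorithm, we drop both assumptions and bound the number of separation rounds independently of the dimension and of the number $k$ of scenarios.

Suppose that the deterministic feasible set is compact, convex and of radius at most $R$, that projections are exact, and that at most $p\ge2$ scenarios may enter recovery mode. For $\varepsilon\le R$, the algorithm proves infeasibility or returns a point within $\varepsilon$ of every active scenario set, with value at least the optimum. For fixed $p$ it takes $O((R/\varepsilon)^{p+1})$ rounds in expectation. If the objective may also lose $\varepsilon\|c\|$, a deterministic version uses $O(k(R/\varepsilon)^{p+1})$ projections for fixed $p\ge1$. When the dimension and $k$ are large enough, the first bound is optimal up to a constant factor among randomized algorithms, and the second among deterministic ones. Work on the master problem is not counted.

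**Keywords** Chance constraints · Outer approximation · Branch-and-Cut · Oracle complexity

**Mathematics Subject Classification** 90C15 · 90C57 · 90C60

## 1 Introduction

Chance constraints, introduced in [2], require a decision to be feasible with probability at least $1-\alpha$. With finitely many scenarios of probabilities $\pi_1,\dots,\pi_k$, and a recovery mode for the scenarios that are given up, the problem studied by Lodi et al. [1] is

$$
\begin{array}{rll}
\max & cx\\
\text{s.t.:} & x\in X\\
& z_i=0\Rightarrow x\in C_i,\quad z_i=1\Rightarrow x\in\bar C_i, & i=1,\dots,k\\
& \sum_i\pi_iz_i\le\alpha,\quad z\in\{0,1\}^k .
\end{array}\tag{CCPR}
$$

The case $\bar C_i=X$ is the ordinary chance-constrained problem (CCP). In two-stage models the scenario sets have no explicit description, but a point can be projected onto one of them by solving a convex program. These programs take most of the time in the experiments of [1], and they are what we count. A *separation round* consists of the projections of one point onto any of the $2k$ sets.

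We identify $z$ with the *pattern* $W=\{i:z_i=1\}$, which is *admissible* if $\sum_{i\in W}\pi_i\le\alpha$. Our assumptions are the following.

- **(H1)** $X\subset\mathbb R^n$ is known, nonempty, compact and convex, and $\|x\|\le R$ on $X$.
- **(H2)** The sets $C_i,\bar C_i$ are nonempty, closed and convex, and exact Euclidean projections onto them are available.
- **(H3)** No admissible pattern has more than $p$ elements, where $p\ge1$ is an integer.

Assumption (H3) only names a parameter. For equiprobable scenarios it holds with $p=\max\{1,\lfloor\alpha k\rfloor\}$. If $x$ includes auxiliary variables for scenario profits, as in [1], they count towards $R$.

Let $D_i^W=\bar C_i$ for $i\in W$, and $D_i^W=C_i$ otherwise. A pair $(x,W)$ is *$\tau$-feasible* if $x\in X$, $W$ is admissible, and $\operatorname{dist}(x,D_i^W)\le\tau$ for all $i$. Let $\mathrm{OPT}$ be the optimal value, equal to $-\infty$ if (CCPR) is infeasible. For $0<\varepsilon\le R$ and $\delta\ge0$, an *$(\varepsilon,\delta)$-answer* is either

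- a correct statement that (CCPR) is infeasible, or
- an $\varepsilon$-feasible pair $(\hat x,W)$ with $c\hat x\ge\mathrm{OPT}-\delta$.

Throughout, $\rho=R/\varepsilon$.

Branch-and-Cut decomposition was developed for polyhedral scenarios in [3,4]. Theorem 2 of [1] extends finite termination to convex scenarios, assuming a common recession cone and a distance greater than $2\varepsilon$ between disjoint scenario sets. Its proof uses Kelley's compactness argument [5] for each binary vector, and yields no rate. Stabilized and regularized Benders methods [6,7], adaptive partitioning [8] and intersection cuts [9] have also been proposed. We are not aware of a dimension-free bound on the number of rounds for any of them.

The closest quantitative results concern optimization with outliers. Branching on small bases or Helly certificates gives bounds that depend on the dimension [10,11]. Dimension-free schemes are known for enclosing balls [12] and for halfspaces with a margin [13,14], where the exponent is about the inverse squared margin. They rest on the same phenomenon as the no-dimensional Helly theorem [15]: in our notation, $O(\rho^2)$ constraints determine an approximate solution. Guessing $p$ outliers along that many steps produces on the order of $\rho^{2p}$ candidates for fixed $p$.

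Our contributions are as follows.

First, under (H1)–(H3) and for $p\ge2$, we obtain an $(\varepsilon,0)$-answer in an expected number of rounds at most

$$16\rho\,\max\{15,\,120\rho/\sqrt p\}^{\,p}.$$

A deterministic version has a similar bound for $p\ge1$ and $\delta=\varepsilon\|c\|$ (Theorem 1). The main new step is to give the cuts a slack that decreases with the size of the pattern. For fixed $p$, only $O(\rho^p)$ patterns are then ever examined.

Second, we prove lower bounds on polyhedral instances of high dimension with sufficiently many scenarios (Theorem 2). For fixed $p$ they match the upper bounds up to a constant factor. For $2\le p\le(\rho/192)^2$, the bound on rounds is tight up to the constants in front of and inside the $p$-th power.

Section 2 presents the algorithm and its analysis, and compares the result with that of [1]. Section 3 contains the lower bounds, and Sect. 4 concludes.

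## 2 Decomposition algorithm for (CCPR)

We use the cuts of [1, Theorem 1]. If $D$ is a scenario set and $y\notin D$ has projection $\bar y$, the *cut* is the affine function $h(x)=\langle u,x-\bar y\rangle$ with $u=(y-\bar y)/\|y-\bar y\|$. It is nonpositive on $D$ and has a unit gradient. Hence $h(x)\le\operatorname{dist}(x,D)$ for all $x$, with equality at $y$.

Every cut is stored, together with its scenario and mode. It is *active* for $W$ if its mode is the one that $W$ assigns to its scenario.

### 2.1 Overview of the approach

The algorithm maintains a compact convex set $Y\subseteq X$ of points that may improve on the incumbent. Define

$$K(W,\tau)=\{x\in Y:\ h(x)\le\tau\text{ for every stored cut }h\text{ active for }W\}.$$

This set never grows during the run, and it contains every $x\in Y$ for which $(x,W)$ is $\tau$-feasible. Put

$$\eta=\varepsilon/4,\qquad \eta_l=\eta\,(1-l/p),\quad l=0,\dots,p .$$

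At stage $l$ we list the admissible patterns with $|W|=l$ and $K(W,\eta_l)\ne\emptyset$. These are the feasible binary vectors of the master problem

$$
\begin{array}{ll}
x\in Y,\quad \sum_i\pi_iz_i\le\alpha,\quad \sum_iz_i=l,\quad z\in\{0,1\}^k,\\
h(x)\le\eta_l+Mz_i & \text{for each cut }h\text{ of }C_i,\\
h(x)\le\eta_l+M(1-z_i) & \text{for each cut }h\text{ of }\bar C_i .
\end{array}
$$

A valid $M$ exists because $X$ is compact. The list can be produced by Branch-and-Bound without any projection onto a scenario set.

The routine $\mathrm{Probe}(W,\tau)$ of Sect. 2.2 either generates cuts that make $K(W,\tau)$ empty, or finds $x\in Y$ such that $(x,W)$ is $(\tau+\eta)$-feasible.

**Algorithm 1** Graded decomposition

1. Set $Y=X$, with no cuts and no incumbent.
2. For $l=0,\dots,p$, list $\mathcal F_l=\{W\text{ admissible}:|W|=l,\ K(W,\eta_l)\neq\emptyset\}$ and choose an order on it. For each $W\in\mathcal F_l$:
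   - (a) *Screening.* Call $\mathrm{Probe}(W,\eta)$. If it returns "empty", go to the next pattern.
   - (b) *Improvement.* While $\mathrm{Probe}(W,2\eta)$ returns a point $x$:
     - choose $\hat x\in\arg\max\{cx':x'\in X,\ \|x'-x\|\le\eta\}$, and make $(\hat x,W)$ the incumbent;
     - if $\hat x$ maximizes $c$ over $X$, stop and return the incumbent;
     - otherwise set $Y=\{x'\in X:cx'\ge c\hat x+\delta\}$.
3. Return the incumbent, or "infeasible" if there is none.

When the processing of $W$ ends without stopping the algorithm, $K(W,\eta)$ is empty. Consequently, once stage $l$ is complete,

$$K(A,\eta_{|A|})=\emptyset\quad\text{for every admissible }A\text{ with }|A|\le l.\tag{1}$$

Screening candidates in random order, and optimizing only those that pass, is an idea of Chan [16].

### 2.2 Separation algorithm

The routine below adapts the accelerated level method of Lan [17] to a maximum of smooth functions, as treated by Nesterov [18]. The acceleration argument is theirs. We include it in the form that we need.

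**Procedure** $\mathrm{Probe}(W,\tau)$

1. If $K(W,\tau)=\emptyset$, return "empty". Otherwise let $x_0=v_0$ be its point of minimum norm.
2. For $t=1,2,\dots$, with $\theta_t=2/(t+1)$:
   - (a) project $y_t=(1-\theta_t)x_{t-1}+\theta_tv_{t-1}$ onto $D_1^W,\dots,D_k^W$ and store the cuts;
   - (b) if $K(W,\tau)=\emptyset$, return "empty"; otherwise let $v_t$ be its point of minimum norm;
   - (c) set $x_t=(1-\theta_t)x_{t-1}+\theta_tv_t$;
   - (d) if $4(\|v_t\|^2-\|v_0\|^2)\le\eta^2t^2$, return $x_t$.

Recall that if $v$ has minimum norm in a closed convex set containing $v'$, then

$$\|v'-v\|^2\le\|v'\|^2-\|v\|^2.\tag{2}$$

**Lemma 1** *For admissible $W$ and $\tau\ge0$, $\mathrm{Probe}(W,\tau)$ performs at most $9\rho$ rounds, of $k$ projections each. If it returns a point $x$, then $x\in Y$ and $(x,W)$ is $(\tau+\eta)$-feasible.*

*Proof* The test in (d) succeeds at the latest for $t=\lceil2R/\eta\rceil\le9\rho$. Each $x_t$ is a convex combination of $v_0,\dots,v_t$, so it lies in $Y$.

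Fix $i$ and let $f(x)=\frac12\max\{\operatorname{dist}(x,D_i^W)-\tau,0\}^2$. This is half the squared distance to a closed convex set, so it is convex with a 1-Lipschitz gradient. Let $\Lambda_t$ be its linearization at $y_t$, and let $b=\operatorname{dist}(y_t,D_i^W)-\tau$.

If $b\le0$, then $\Lambda_t\equiv0$. Otherwise $\Lambda_t(x)=b(h(x)-\tau)-b^2/2$, where $h$ is the new cut of scenario $i$. In both cases $\Lambda_t(v_t)\le0$. Since $x_t-y_t=\theta_t(v_t-v_{t-1})$,

$$f(x_t)\le\Lambda_t(x_t)+\tfrac12\theta_t^2\|v_t-v_{t-1}\|^2\le(1-\theta_t)f(x_{t-1})+\tfrac12\theta_t^2\|v_t-v_{t-1}\|^2 .$$

Multiplying by $t(t+1)$ and using (2) gives

$$t(t+1)f(x_t)\le(t-1)t\,f(x_{t-1})+2(\|v_t\|^2-\|v_{t-1}\|^2).$$

Summing, we obtain $t^2f(x_t)\le2(\|v_t\|^2-\|v_0\|^2)$. When the test in (d) succeeds, $f(x_t)\le\eta^2/2$, as required. □

### 2.3 Termination of the Branch-and-Cut algorithm

We first bound the work spent on one pattern, and then the number of patterns.

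**Lemma 2** *One execution of the improvement loop is finite and performs at most $66\rho^2$ rounds.*

*Proof* Suppose that a call returns $x$ and the algorithm does not stop. Then every point of the updated $Y$ is at distance at least $\eta$ from $x$. Indeed, a closer point would maximize $c$ over the part of $X$ in the ball of radius $\eta$ around $x$, and would be interior to that ball. It would then maximize $c$ over $X$, and so would $\hat x$.

Now suppose that the next call starts with a nonempty set, whose point of minimum norm is $v_0'$. Let $v_0,\dots,v_t$ be the points of the former call, and put $G=\|v_0'\|^2-\|v_0\|^2$. The sets $K(W,2\eta)$ are nested, so (2) gives, for $0\le j\le t$,

$$\|v_0'-v_j\|^2\le G,\qquad\|v_j\|^2-\|v_0\|^2\le G .$$

As $x$ is a convex combination of the $v_j$, we get $\eta^2\le\|v_0'-x\|^2\le G$. Either $t=1$ or the stopping test failed at step $t-1$, so

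$$t\le1+2\sqrt G/\eta\le3G/\eta^2 .$$

The quantities $G$ telescope to at most $R^2$. These calls therefore perform at most $3R^2/\eta^2=48\rho^2$ rounds in total. There are at most two other calls, which perform at most $18\rho$ rounds. □

Define

$$N=\max\{15,\ 120\rho/\sqrt p\}^{\,p}.$$

**Lemma 3** *In every run of Algorithm 1, $\sum_l|\mathcal F_l|\le N$.*

*Proof* Fix a stage $l$, and consider $Y$ and the cuts at the moment when $\mathcal F_l$ is listed. Replace every cut $h$ by $g=h-\eta_l$. Write $u_g$ for its gradient and $i(g)$ for its scenario. For each $W\in\mathcal F_l$ choose $x_W\in K(W,\eta_l)$. Set

$$s=R/\sqrt p,\qquad\gamma=\eta/p,\qquad \omega_W(y)=\exp\left(-\|x_W-y\|^2/s^2\right),$$

and define

$$Z(A,y)=\sum_{W\in\mathcal F_l,\ W\supseteq A}\omega_W(y),\qquad Z_r=\sup\{Z(A,y):|A|=l-r,\ y\in\mathbb R^n\}.$$

These numbers are finite, and $Z_0\le1$. Expanding the square shows that

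$$\omega_W(y\pm su_g)=\omega_W(y)\exp\left(\pm\frac{2(g(x_W)-g(y))}{s}-1\right).\tag{3}$$

**Claim** For $1\le r\le l$, we have $Z_r\le\max\{2,\,4s/(\gamma r)\}\,Z_{r-1}$.

*Proof of the claim* Fix $y$ and a set $A$ of size $l-r$. We may assume that some member of $\mathcal F_l$ contains $A$, so $A$ is admissible and $Y\neq\emptyset$. Let $\mathcal G$ be the set of cuts active for $A$. If $A\subseteq W\in\mathcal F_l$ and $g\in\mathcal G$, then

$$i(g)\notin W\setminus A\ \Longrightarrow\ g(x_W)\le0,\tag{4}$$

because $g$ is then also active for $W$. We distinguish two cases.

(i) *Some $g\in\mathcal G$ has $g(y)>s$.* The patterns $W\supseteq A$ with $i(g)\in W\setminus A$ contribute at most $Z_{r-1}$ to $Z(A,y)$. For the others, (3) and (4) give $\omega_W(y-su_g)\ge e\,\omega_W(y)$, so they contribute at most $Z_r/e$. Hence

$$Z(A,y)\le Z_{r-1}+Z_r/e .$$

(ii) *Every $g\in\mathcal G$ has $g(y)\le s$.* By (1), and since $\eta_{l-r}-\eta_l=\gamma r$, we have $\max_{g\in\mathcal G}g(x)>\gamma r$ for all $x\in Y$. The minimax theorem provides a probability vector $\mu$ on $\mathcal G$ with $\sum_g\mu_g\,g(x)\ge\gamma r$ on $Y$. By (4),

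$$\sum_{g:\ i(g)\in W\setminus A}\mu_g\,g(x_W)\ge\gamma r\qquad\text{whenever }A\subseteq W\in\mathcal F_l.$$

From (3) and the inequality $e^t\ge et$, valid for all real $t$,

$$\omega_W(y+su_g)\ge\omega_W(y)\,e^{2g(x_W)/s-3}\ge\frac{2g(x_W)}{e^2s}\,\omega_W(y).$$

Therefore

$$
Z_{r-1}\ge\sum_{g:\ i(g)\notin A}\mu_g\,Z(A\cup\{i(g)\},\,y+su_g)
=\sum_{W\supseteq A}\ \sum_{g:\ i(g)\in W\setminus A}\mu_g\,\omega_W(y+su_g)
\ge\frac{2\gamma r}{e^2s}\,Z(A,y).
$$

Taking the supremum over $A$ and $y$ in the two cases gives

$$Z_r\le\max\Big\{Z_{r-1}+\frac{Z_r}{e},\ \frac{e^2s}{2\gamma r}Z_{r-1}\Big\}.$$

The claim follows from $e/(e-1)<2$ and $e^2/2<4$.

Let $\Gamma=\max\{2,16\rho/\sqrt p\}$. Since $4s/\gamma=16\rho\sqrt p$ and $r\le p$, the claim implies $Z_r\le(p/r)\Gamma Z_{r-1}$. Thus $Z_l\le\Gamma^lp^l/l!$.

Finally, $\omega_W(0)\ge e^{-R^2/s^2}=e^{-p}$, so $|\mathcal F_l|\le e^pZ_l$. Summing over $l\le p$ gives $\sum_l|\mathcal F_l|\le(e^2\Gamma)^p\le N$. □

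**Theorem 1** *Assume (H1)–(H3), and let $0<\varepsilon\le R$ and $\delta\ge0$. For every choice of the orders, Algorithm 1 terminates with an $(\varepsilon,\delta)$-answer. Each round consists of $k$ projections, and the number of rounds satisfies the following bounds.*

1. *It is always at most $75\rho^2N$.*
2. *If $p\ge2$ and each list is ordered uniformly at random, its expectation is at most $16\rho N$. This includes the case $\delta=0$.*
3. *If $\delta\ge\varepsilon\|c\|$, it is at most $19\rho N$ for every choice of the orders.*

*Proof* By Lemmas 1–3, the algorithm terminates after at most $(9\rho+66\rho^2)N$ rounds. This proves part 1.

*Correctness.* The improvement loop receives $3\eta$-feasible points and moves them by at most $\eta$ within $X$. Every incumbent is therefore $\varepsilon$-feasible. If the algorithm stops in step 2, then $c\hat x\ge\mathrm{OPT}$. Otherwise (1) holds for all admissible patterns, and since $\eta_l\ge0$, no feasible pair has its point in $Y$. If there is no incumbent, then $Y=X$ and the problem is infeasible. If there is one, then $\mathrm{OPT}<c\hat x+\delta$.

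*Part 2.* Let $\nu(W)=\max\{cx:(x,W)\text{ is }2\eta\text{-feasible}\}$, with $\max\emptyset=-\infty$. This number depends only on the instance.

If $W$ passes the screening, some point of the current $Y$ is $2\eta$-feasible for $W$. When its improvement loop ends, $K(W,2\eta)=\emptyset$, so no such point remains in $Y$. Hence the patterns that pass the screening have strictly increasing values of $\nu$.

We now use the classical estimate for increasing subsequences [19]. Condition on the history before stage $l$, and let $f=|\mathcal F_l|\ge1$. For $r\ge4\sqrt f$, the probability that a random order contains a strictly increasing subsequence of length $r$ is at most

$$\binom fr\frac1{r!}\le\Big(\frac{e^2f}{r^2}\Big)^r\le2^{-r}.$$

So at most $5\sqrt f$ patterns pass in expectation. By Lemma 3 and the Cauchy–Schwarz inequality, the expected number of rounds is at most

$$9\rho N+330\rho^2\sqrt{(p+1)N}.$$

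For $p\ge2$ we have $N\ge15^{p-2}(120\rho)^2/p\ge2400(p+1)\rho^2$. The second term is therefore at most $7\rho N$.

*Part 3.* If $c=0$, the first incumbent stops the algorithm. Otherwise successive incumbents gain at least $\varepsilon\|c\|$, so there are at most $2\rho+1\le3\rho$ of them. Hence Probe is called at most $2N+3\rho$ times. Since $N\ge120\rho$, Lemma 1 gives at most $19\rho N$ rounds. □

### 2.4 Comparison with the earlier termination theorem

With $\delta=0$, Theorem 1 returns an $\varepsilon$-feasible pair of value at least $\mathrm{OPT}$ on every feasible instance. It reports infeasibility whenever no $\varepsilon$-feasible pair exists. This is the guarantee that the argument in [1] supports. Two statements in [1, Theorem 2] go further, but they do not hold as written.

**Example 1** Let $X$ be a triangle of diameter less than $\varepsilon$, let $C_1,C_2,C_3$ be its sides, and let $\bar C_i=X$, $\pi_i=1/3$ and $\alpha=1/4$. Any two of these sets meet, so the separation assumption of [1] holds. The problem is infeasible, yet the algorithm of [1] accepts its first master solution. Pairwise separation is thus insufficient to detect infeasibility.

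Next, maximize $x$ over $[0,1]$ with one mandatory scenario $[0,1/2]$ and $\varepsilon=1/4$. That algorithm returns $1/2$, which is not optimal among $\varepsilon$-feasible points. □

A change of algorithm is also needed for a dimension-free bound.

**Example 2** Let $X$ be the unit ball, $c=0$ and $\varepsilon=1/4$, and let the only, mandatory, scenario be the ball of radius $1/2$. A unit vector $u$ generates the inequality $\langle u,x\rangle\le1/2$. There are $2^{\Omega(n)}$ unit vectors with pairwise inner products at most $1/2$, and the master problem of [1] may return all of them in turn. On this instance the bounds of Theorem 1 are absolute constants. □

## 3 Lower bounds

We now consider arbitrary algorithms that know $X$, $c$, the probabilities and $\alpha$, and that learn about the scenario sets only through projections. They may project any point of $\mathbb R^n$.

The proof places one hard convex feasibility problem in each of $q^p$ disjoint regions. Independent copies are used in a similar way for mixed-integer lower bounds [20]. The individual problems are chains in the style of Nemirovski and Yudin [21]. The distribution of their links among the sets, and the deterministic adversary, follow Woodworth and Srebro [22]. The additional difficulty here is to prevent one projection from advancing many chains at once.

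**Theorem 2** *Let $p\ge1$, $q\ge2$ and $k$ be integers satisfying one of the following conditions:*

- *(a) $q\le\rho/(48p^{3/2})$ and $k\ge2pq$;*
- *(b) $q\le\rho/(96\sqrt p)$ and $k\ge4q^p$.*

*Consider instances of sufficiently large dimension that satisfy (H1)–(H3), with $k$ equiprobable scenarios, $\alpha=p/k$, $c=0$, and all sets polytopes. Then:*

1. *every randomized algorithm that gives an $(\varepsilon,\delta)$-answer with probability at least $2/3$ needs at least $\rho q^p/132$ rounds in expectation on some instance;*
2. *every deterministic algorithm that gives an $(\varepsilon,\delta)$-answer needs at least $k\rho q^p/264$ projections on some instance.*

*Under (a), this holds already for instances of (CCP).*

The next three subsections give the proof.

### 3.1 Base instances

Write $[q]=\{1,\dots,q\}$. We construct an instance with $k_0\le k/2$ scenarios, on a polytope $X^0$ of radius at most $R/2$, in which the admissible patterns are those of size at most $p$. It comes with affine functions $\lambda_w$, $w\in[q]^p$, that satisfy $\|\nabla\lambda_w\|\le1/(8\varepsilon)$ and have the following properties.

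- **(B1)** The *caps* $\{x\in X^0:\lambda_w(x)\ge0\}$ are pairwise disjoint.
- **(B2)** For each $w$, some feasible pair has $\lambda_w(x)=1$.
- **(B3)** Every $\varepsilon$-feasible pair $(x,W)$ has $|W|=p$, and $\lambda_w(x)\ge7/8$ for some $w$.

Let $\sigma=R/(2\sqrt p)$.

*Case (a).* Here $24pq\varepsilon\le\sigma$. Let $X^0$ consist of the nonnegative $p\times q$ matrices whose rows sum to $\sigma$. Scenario $(t,j)$ has normal set $\{x\in X^0:x_{tj}=0\}$ and recovery set $X^0$. Put

$$\lambda_w(x)=1-\frac3\sigma\sum_{t=1}^p(\sigma-x_{t,w_t}).$$

Its gradient has norm $3\sqrt p/\sigma\le1/(8\varepsilon)$. In cap $w$ every $x_{t,w_t}$ is at least $2\sigma/3$, which gives (B1). Setting $x_{t,w_t}=\sigma$ for all $t$ gives (B2).

In an $\varepsilon$-feasible pair, $x_{tj}\le\varepsilon$ for $(t,j)\notin W$. Since $q\varepsilon<\sigma$, each row contains an element of $W$, and hence exactly one, say $(t,w_t)$. Then $\lambda_w(x)\ge1-3pq\varepsilon/\sigma\ge7/8$, which is (B3).

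*Case (b).* Here $48q\varepsilon\le\sigma$. Coordinates and scenarios are indexed by the words $u$ over $[q]$ of length $1$ to $p$, so $k_0\le2q^p$. Let $X^0$ consist of the nonnegative vectors whose coordinates of each length sum to $\sigma$. Put

$$C_u=\{x\in X^0:x_u=0\},\qquad \lambda_w(x)=1-3(\sigma-x_w)/\sigma .$$

For $|u|<p$ let $\bar C_u=\{x\in X^0:\sum_jx_{uj}=\sigma\}$, and for $|u|=p$ let $\bar C_u=X^0$. The gradient bound and (B1) follow as before. Placing $\sigma$ on each nonempty prefix of $w$ gives (B2).

Consider an $\varepsilon$-feasible pair. If $u$ is empty, or if $u\in W$ and $|u|<p$, then $\sum_jx_{uj}\ge\sigma-q\varepsilon>q\varepsilon$. Some child $uj$ must therefore belong to $W$. Thus $W$ consists exactly of the nonempty prefixes of a word $w\in[q]^p$. The siblings of $w$ are in normal mode, so $x_w\ge\sigma-2q\varepsilon$. This gives (B3).

### 3.2 Hidden scenarios

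Both cases imply $\rho\ge96$. Set

$$J=\lfloor\rho/33\rfloor,\qquad T=2J<\rho/16,\qquad a=\frac R{2\sqrt T},\qquad\beta=\frac a{8(T+1)} .$$

Let $L$ be a large integer, chosen below. Introduce a variable $\xi_u$ for each word $u$ over $[L]$ of length $1$ to $T$, and put $\xi_\emptyset=a$. Let $\Xi$ be the polytope defined by $\xi\ge0$ and $\sum_j\xi_{uj}\le\xi_u$ for $|u|<T$. The variables of each length sum to at most $a$, so $\|\xi\|\le a\sqrt T=R/2$.

We take $X=X^0\times\Xi$, and multiply each base scenario set by $\Xi$. Let $m$ be the largest even integer not exceeding $k-k_0$; note that $m\ge k/4$. We add $m$ scenarios with normal sets $H_1,\dots,H_m$ and recovery set $X$. If one more scenario is needed, both of its sets are $X$.

The *hidden data* of $w\in[q]^p$ are a word in $[L]^T$ and subsets $S^w_1,\dots,S^w_{T+1}$ of $[m]$, each of size $m/2$. Let $\xi^w_t$ be the variable indexed by the first $t$ letters of this word, with $\xi^w_0=a$ and $\xi^w_{T+1}=0$. On $X$, the differences $d^w_t=\xi^w_{t-1}-\xi^w_t$, for $1\le t\le T+1$, are nonnegative and sum to $a$.

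For $i\in[m]$ and $0\le t\le T+1$, define inequality $(i,w,t)$ as

$$\sum_{1\le r\le t:\ i\in S^w_r}d^w_r\ \le\ a\,(1-\lambda_w(x))+t\beta.\tag{5}$$

It holds at every point of $X$ with $\lambda_w(x)\le0$.

In the *null instance*, $H_i$ consists of the points of $X$ that satisfy all inequalities $(i,w,t)$. In the *$w$-planted instance*, the inequalities $(i,w,T+1)$ are omitted for this one $w$ and all $i$. The sets $H_i$ are nonempty, because disjoint closed caps cannot cover the connected set $X^0$.

**Lemma 4** *Every planted instance is feasible. The null instance has no $\varepsilon$-feasible pair.*

*Proof* For the $w$-planted instance, take the pair in (B2). Set $\xi^w_1=\dots=\xi^w_T=a$, and set the other variables of $\Xi$ to zero. Then $d_1^w=\dots=d^w_T=0$, so the remaining inequalities of $w$ hold. Those of the other indices hold by (B1).

Suppose that the null instance has an $\varepsilon$-feasible pair. By (B3), all added scenarios are in normal mode, and $\lambda_w(x)\ge7/8$ for some $w$. In (5), at most $T$ variables of $\Xi$ occur, each with coefficient $\pm1$. So (5) is violated by at most $\varepsilon\sqrt T+a/8$. Averaging the inequalities $(i,w,T+1)$ over $i$ gives

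$$\frac a2\le\frac a8+(T+1)\beta+\varepsilon\sqrt T+\frac a8=\frac{3a}8+\varepsilon\sqrt T .$$

This contradicts $T<\rho/16$, which is equivalent to $\varepsilon\sqrt T<a/8$. □

We say that a query point $y$ *visits* $w$ if $\lambda_w\ge0$ at the projection of $y$ onto $X$. By (B1), it visits at most one index. Let $\Pi_{i,w,t}(y)$ be the projection of $y$ onto the subset of $X$ defined by the inequalities $(i,w,r)$ with $r<t$. This map depends only on the first $t-1$ letters and the first $t-1$ subsets of the hidden data of $w$.

**Lemma 5**

1. *If $y$ visits no index, its projection onto $H_i$ is its projection onto $X$. If it visits $w$, its projection onto $H_i$ depends only on the inequalities of $w$.*
2. *Suppose that $y$ visits $w$, that $1\le t\le T$ and $i\notin S^w_t$, and that $\xi^w_t\le\beta$ at $\Pi_{i,w,t}(y)$. Then $\Pi_{i,w,t}(y)$ is the projection of $y$ onto $H_i$ in both the null and the $w$-planted instance.*

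*Proof* If $y$ visits no index, its projection onto $X$ satisfies all inequalities (5).

Let $y$ visit $w$. Let $P$ be the subset of $X$ defined by any family of inequalities $(i,w,\cdot)$, and let $y'$ be the projection of $y$ onto $P$. If $\lambda_w<0$ at $y'$, then $P$ contains a neighborhood of $y'$ in $X$. By convexity, $y'$ would be the projection of $y$ onto $X$, a contradiction. Hence $\lambda_w\ge0$ at $y'$, and by (B1) this point satisfies all inequalities of the other indices. This proves part 1.

For part 2, the point $\Pi_{i,w,t}(y)$ satisfies $(i,w,t-1)$. Since $i\notin S^w_t$, it also satisfies $(i,w,t)$. In any later inequality, the left side increases by at most $\sum_{r>t}d^w_r=\xi^w_t\le\beta$, while the right side increases by at least $\beta$. Together with the preceding paragraph, this shows that the point belongs to $H_i$ in both instances. It is the nearest point to $y$ in a superset of $H_i$, and hence in $H_i$. □

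### 3.3 Proof of Theorem 2

By Lemma 4, the only valid answer is "infeasible" on the null instance, and this answer is invalid on a planted instance. Only projections onto the $H_i$ reveal hidden data.

*Randomized algorithms.* Take $L=96T(T+1)$, and choose the hidden words independently and uniformly. Let $S^w_t$ be the first half of $[m]$ for odd $t$, and the second half for even $t$. The sets $H_i$ within each half then coincide.

Fix $w$, and simulate the algorithm until it halts or attempts a $(J+1)$-th round that visits $w$. In the $j$-th round that visits $w$, answer the projection onto $H_i$ by $\Pi_{i,w,t}(y)$, where $t\in\{2j-1,2j\}$ is the index with $i\notin S^w_t$. Answer all other queries as in the null instance. By Lemma 5, those other answers do not depend on the hidden word of $w$, or on whether $w$ is planted.

Condition on the random choices of the algorithm and on the other hidden words. The answer with index $t$, if it occurs, is determined by the first $t-1$ letters of the hidden word of $w$. The next letter is uniform, and the $L$ corresponding variables sum to at most $a$. Hence $\xi^w_t>\beta$ at this answer with probability at most $a/(L\beta)$.

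A union bound over $t\le T$ gives a failure probability of at most $Ta/(L\beta)=1/12$. Outside this event, Lemma 5 shows that the simulation agrees with the true runs on both instances.

Let $P_w$ be the probability that the run on the null instance visits $w$ in more than $J$ rounds. The algorithm reports infeasibility with probability at least $2/3$ on the null instance, and at most $1/3$ on the planted one. Therefore

$$\tfrac13\ge\tfrac23-P_w-\tfrac1{12},$$

so $P_w\ge1/4$. Each round visits at most one index. The expected number of rounds on a random null instance is thus at least $(J+1)q^p/4\ge\rho q^p/132$. This proves part 1.

*Deterministic algorithms.* Let $Q=q^pTm/2$, and take $L>Qa/\beta$. An adversary answers up to $Q-1$ queries, while constructing the hidden data of each $w$ in phases $t=1,\dots,T$.

During phase $t$ of $w$, a projection onto $H_i$ of a point $y$ that visits $w$ is answered by $\Pi_{i,w,t}(y)$. The phase ends when $m/2$ distinct indices $i$ have been queried in this way. The adversary then lets $S^w_t$ be the other half of $[m]$. It also chooses the $t$-th letter so that $\xi^w_t\le\beta$ at every answer of the phase. This is possible because each answer rules out at most $a/\beta$ letters.

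After phase $T$, the adversary fixes $S^w_{T+1}$ arbitrarily and answers visits to $w$ as in the null instance. Queries that visit no index are answered by projection onto $X$.

At the end of the simulation, close every unfinished phase by the same rule, choosing $S^w_t$ among the unqueried indices. Fix all remaining data arbitrarily. By Lemma 5, every answer is correct for the resulting null instance.

Since fewer than $Q$ queries were made, some $w$ had not completed phase $T$. Every answer is then also correct for the $w$-planted instance. A correct algorithm cannot have halted, so it needs at least

$$Q=q^pJm\ge k\rho q^p/264$$

projections. This proves part 2.

In case (a), every recovery set is $X$, so the instances belong to (CCP). □

**Corollary 1** *Consider the worst case over instances satisfying (H1)–(H3), with no restriction on the dimension.*

1. *For fixed $p\ge2$ and unrestricted $k$, the optimal expected number of rounds for an $(\varepsilon,0)$-answer is $\Theta(\rho^{p+1})$ as $\rho\to\infty$.*
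2. *For fixed $p\ge1$ and $k\ge\rho$, the optimal number of projections used by a deterministic algorithm for an $(\varepsilon,\varepsilon\|c\|)$-answer is $\Theta(k\rho^{p+1})$ as $\rho\to\infty$.*
3. *For $2\le p\le(\rho/192)^2$ and unrestricted $k$, the optimal expected number of rounds for an $(\varepsilon,0)$-answer lies between*

$$\frac{\rho}{132}\Big(\frac{\rho}{192\sqrt p}\Big)^p\qquad\text{and}\qquad16\rho\Big(\frac{120\rho}{\sqrt p}\Big)^p .$$

*Proof* The upper bounds are in Theorem 1. For the lower bounds, apply Theorem 2 with $q=\lfloor\rho/(48p^{3/2})\rfloor$ in parts 1 and 2, and with $q=\lfloor\rho/(96\sqrt p)\rfloor$ in part 3. □

## 4 Conclusions

For convex chance-constrained problems with a compact deterministic feasible set and exact projections, finite termination can be replaced by an explicit bound on the number of separation rounds. The bound requires neither separated scenario sets nor a common recession cone, and it does not depend on the dimension or on the number of scenarios. When the number $p\ge2$ of scenarios allowed in recovery mode is fixed, its order $(R/\varepsilon)^{p+1}$ cannot be improved by any algorithm.

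The analysis counts scenario subproblems only, and we have not tested the algorithm computationally. The lower bounds use very high dimension, and we do not claim tightness when $p$ is much larger than $(R/\varepsilon)^2$. With no loss in the objective, we leave open whether the optimal order can be attained deterministically, or for $p=1$.
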